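\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\partial}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\degD}{\deg_{\D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}

\title{Existence of Approximate Greatest Common Right Divisors:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giesbrecht, Haraldson and Kaltofen state that a pair of differential polynomials
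has a nearest pair whose greatest common right divisor (GCRD) has at least a
given order, subject to a closed constraint and a bound on the norm of the GCRD.
We show that this statement is false as printed, and give a short proof of a
corrected form. In the corrected form the orders of the pair are bounded rather
than prescribed, and the norm bound applies to some normalized common right
divisor of bounded degree. Examples show that each change is necessary.

The proof writes right divisibility as the vanishing of minors, and needs no
estimate on co-factors. The same argument shows that the printed statement does
hold for all large norm bounds, provided that some admissible pair is closer to
the input than the norm of either leading coefficient.
\end{abstract}

\section{Introduction}

Greatest common right divisors of differential polynomials go back to
\citet{Ore33}. Their description through matrices whose rows are the derivatives
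$h,\D h,\D^2h,\dots$ of an operator is developed by \citet{LiNem97} and
\citet{Li98}. The approximate problem, in which the coefficients may be perturbed
to create a common right divisor, is studied by \citet{GieHar14}, \citet{Har15}
and \citet{GHK}. We refer to the last paper as GHK. Its Theorem~3.3 asserts that,
under suitable constraints, a smallest perturbation exists.

The commutative question is older. GHK model their argument on work of Kaltofen,
Yang and Zhi; see \citep{KYZ06} and the 2007 papers of those authors cited in
GHK. Closest in spirit to our argument is that of \citet[Section~2.4]{UseMar17}.
They obtain a nearest tuple of commutative polynomials from the closedness of the
set of tuples with a common divisor, roots at infinity being allowed, and they
also describe this set by rank conditions.

The purpose of this paper is to prove the existence theorem as simply as
possible. The proof in GHK minimizes over triples consisting of a divisor and two
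co-factors. It must therefore bound the co-factors, which it does by Cramer's
rule after passing to associates, since co-factors can have denominators: for
instance $\D^2=(t^{-1}\D)(t\D-1)$. We avoid this step. Divisibility is a linear
dependence, and linear dependence survives a limit whether or not its
coefficients converge. The tools are standard, and our contribution is to apply
them in place of the co-factor estimates.

One point must be made plainly. \emph{Theorem~3.3 of GHK is false as printed},
because its feasible set need not be closed. What we prove is the corrected
statement, Theorem~\ref{thm:main}. It keeps arbitrary inputs, an arbitrary closed
constraint and the same norm bound. It also shows that the infimum in the printed
problem is always attained by a pair that is feasible in the corrected sense.

The rest of this section fixes notation and states the printed problem.
Section~\ref{sec:linalg} proves two lemmas, the first of which carries the proof.
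Section~\ref{sec:opt} proves the existence theorem, gives the counterexamples,
and then recovers the printed conclusion for small perturbations and large norm
bounds. No result of GHK is used.

\subsection{Preliminaries}

We work in the ring $\RR(t)[\D]$, where $\D y=y\D+y'$ for $y\in\RR(t)$. Its
elements are written $a=\sum_i a_i\D^i$. The \emph{order} of $a$ is $\degD a$,
with $\degD 0=-\infty$, and orders add under multiplication. We call $h$ a
\emph{right divisor} of $a$ if $a=qh$ for some $q\in\RR(t)[\D]$. Two operators,
not both zero, have a GCRD, which is unique up to a non-zero left factor from
$\RR(t)$ \citep{Ore33}.

\begin{definition}
For $a=\sum_{i,j}a_{ij}t^j\D^i\in\RR[t][\D]$ put
$\norm{a}^2=\sum_{i,j}a_{ij}^2$. Let $V_{m,d}$ be the Euclidean space of all such
$a$ with $\degD a\le m$ and $\deg_t a\le d$. A non-zero $a$ is \emph{normalized}
if its leading coefficient in $\D$ is a monic polynomial in $t$. It is
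\emph{primitive} if the $a_i\in\RR[t]$ have no non-constant common factor.
\end{definition}

We write $\operatorname{gcrd}(a,b)$ for the unique primitive, normalized GCRD.
This follows the convention of Section~1.1 of GHK; non-primitive representatives
are treated in Remark~\ref{rem:content}. Note that left multiplication by $\D$
does not increase $\deg_t$.

The following data are fixed throughout:
\begin{itemize}
\item non-zero $f,g\in\RR[t][\D]$ of orders $M,N$, with
  $d=\max\{\deg_tf,\deg_tg\}$;
\item an integer $D$ with $0\le D\le\min\{M,N\}$, and a real number $\Omega>0$;
\item a closed subset $X$ of $V=V_{M,d}\times V_{N,d}\cong\RR^{(M+N+2)(d+1)}$.
\end{itemize}
In the notation of GHK, $X=\Xi^{-1}(\mathrm{true})$. The objective is the squared
distance
\[
\Delta(a,b)=\norm{f-a}^2+\norm{g-b}^2 .
\]

\medskip\noindent
\textbf{The Printed Problem.} Minimize $\Delta$ on
\begin{equation}\label{eq:printed}
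\calF_\Omega=\left\{(a,b)\in X \;\middle|\;
\begin{array}{l}
\degD a=M,\quad \degD b=N,\\
\degD\operatorname{gcrd}(a,b)\ge D,\quad
\norm{\operatorname{gcrd}(a,b)}\le\Omega
\end{array}\right\}.
\end{equation}
Theorem~3.3 of GHK asserts that the minimum exists whenever
$\calF_\Omega\neq\emptyset$.

\section{Right Divisibility via Linear Algebra}
\label{sec:linalg}

We first show that right divisibility passes to limits. Nothing is assumed about
the size or the denominators of the co-factors.

\begin{lemma}\label{lem:limit}
Let $k,\ell,m,e\ge0$ be integers. Suppose that $a^{(n)}\to a$ in $V_{m,d}$ and
$h^{(n)}\to h\neq0$ in $V_{\ell,e}$. If each $a^{(n)}$ equals $q^{(n)}h^{(n)}$
for some $q^{(n)}\in\RR(t)[\D]$ of order at most $k$, then $a=qh$ for some
$q\in\RR(t)[\D]$ of order at most $k$.
\end{lemma}

\begin{proof}
Consider the matrix over $\RR[t]$ whose $k+2$ rows are the coefficient vectors of
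\[
a,\quad h,\quad \D h,\quad\dots,\quad \D^kh,
\]
padded with zeros to length $m+\ell+k+2$. Its entries depend $\RR$-linearly on
$(a,h)$, so the coefficients in $t$ of its maximal minors are continuous
functions of $(a,h)$. By hypothesis these minors vanish at every
$(a^{(n)},h^{(n)})$. Hence they vanish at $(a,h)$, and the rows are dependent
over $\RR(t)$. Since $h\ne0$, the operators $h,\dots,\D^kh$ have distinct orders
and are independent. Thus $a=\sum_{i\le k}q_i\D^ih$ with $q_i\in\RR(t)$.
\end{proof}

The set \eqref{eq:printed} places no explicit bound on the degree in $t$ of the
GCRD. The next lemma, a crude form of the usual degree estimates, supplies one.
Put $e_0=2^{M+N+1}d$.

\begin{lemma}\label{lem:degree}
If $(a,b)\in V$ and $(a,b)\ne(0,0)$, then
$\deg_t\operatorname{gcrd}(a,b)\le e_0$.
\end{lemma}

\begin{proof}
Run Euclid's algorithm without fractions. While both operators are non-zero, name
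them so that $i=\degD a\ge j=\degD b$, and replace $a$ by
$b_ja-a_i\D^{i-j}b$. This preserves the common right divisors, lowers the order
of $a$, and at most doubles the larger degree in $t$. After at most $M+N+1$ steps
one operator is zero, and the other is a GCRD of degree at most $e_0$ in $t$.
Making it primitive and normalized does not raise its degree.
\end{proof}

\section{The Optimization Problem}
\label{sec:opt}

For an integer $e\ge0$, define the set of admissible divisors and the corrected
feasible set by
\begin{align*}
\calH_{\Omega,e}&=\{h\in V_{\min\{M,N\},e}\mid
  h\text{ is normalized},\ \degD h\ge D,\ \norm{h}\le\Omega\},\\
\calG_{\Omega,e}&=\{(a,b)\in X\mid
  a\text{ and }b\text{ have a common right divisor in }\calH_{\Omega,e}\}.
\end{align*}
Every pair in $\calG_{\Omega,e}$ other than $(0,0)$ has a GCRD of order at least
$D$. The definition differs from \eqref{eq:printed} in three ways:
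\begin{enumerate}
\item[(a)] the orders of $a$ and $b$ are at most $M$ and $N$;
\item[(b)] the norm bound applies to some common right divisor, not necessarily
  the greatest;
\item[(c)] that divisor has degree at most $e$ in $t$, but need not be primitive.
\end{enumerate}

\subsection{Existence of a Nearest Pair}

\begin{theorem}[Existence of Global Minima]\label{thm:main}
Let $f,g,D,\Omega$ and the closed set $X$ be as in Section~1.1, and let $e\ge0$.
\begin{enumerate}
\item[(i)] The set $\calG_{\Omega,e}$ is closed. If it is non-empty, then
  $\Delta$ attains a global minimum on it.
\item[(ii)] If $e\ge e_0$, then
  $\overline{\calF_\Omega}\subseteq\calG_{\Omega,e}$. If moreover
  $\calF_\Omega\ne\emptyset$, then some pair
  $(a,b)\in\overline{\calF_\Omega}\subseteq\calG_{\Omega,e}$ satisfies
  $\Delta(a,b)=\inf_{\calF_\Omega}\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The normalized operators with a given leading monomial $t^j\D^i$ form an affine
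subspace not containing $0$. So $\calH_{\Omega,e}$ is the intersection of a
closed ball with finitely many such subspaces taken together. It is therefore
compact and does not contain $0$.

Let $(a^{(n)},b^{(n)})\in\calG_{\Omega,e}$ converge to $(a,b)$, which lies in $X$
since $X$ is closed. Choose common right divisors $h^{(n)}\in\calH_{\Omega,e}$.
Along a subsequence, $h^{(n)}\to h\in\calH_{\Omega,e}$. By Lemma~\ref{lem:limit},
with $k=M$ and with $k=N$, the operator $h$ is a right divisor of $a$ and of $b$.
Thus $\calG_{\Omega,e}$ is closed. A non-empty closed subset of the Euclidean
space $V$ has a point nearest to $(f,g)$, which proves (i).

For (ii), Lemma~\ref{lem:degree} gives $\calF_\Omega\subseteq\calG_{\Omega,e}$,
and the closure is then contained in $\calG_{\Omega,e}$ by (i). Take for $(a,b)$
a point of $\overline{\calF_\Omega}$ nearest to $(f,g)$.
\end{proof}

The proof in GHK ends by minimizing over a set defined only by a ball and the
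predicate $\Xi$. The conditions on the exact orders and on the norm of the GCRD
are not checked at the resulting point. That argument thus aims at a pair in $X$
which has a normalized common right divisor of order at least $D$, and which is
at least as near as every pair in $\calF_\Omega$. Part (ii) provides such a pair,
and shows in addition that the divisor has norm at most $\Omega$.

The corrected form of Corollary~3.4 of GHK is a special case.

\begin{corollary}
Theorem~\ref{thm:main} holds when $X$ is the set of pairs $(a,b)\in V$ with
$\deg a_i\le\deg f_i$ and $\deg b_i\le\deg g_i$ for all $i$.
\end{corollary}

\begin{proof}
This set is a linear subspace of $V$, and so it is closed.
\end{proof}

\begin{remark}\label{rem:content}
One may also read \eqref{eq:printed} as allowing any normalized polynomial
representative of the GCRD. These are the operators $ph$ with
$h=\operatorname{gcrd}(a,b)$ and $p\in\RR[t]$ monic. The inequality of
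\citet{Mig74} gives $\norm{u}\le2^{\deg u}\norm{pu}$ for non-zero $u\in\RR[t]$
and monic $p$. Applied to each coefficient of $h$, it yields
$\norm{h}\le2^{e_0}\norm{ph}$. The feasible set in this reading therefore lies in
$\calG_{2^{e_0}\Omega,\,e_0}$, and its infimum is attained at a point of that
closed set.
\end{remark}

\subsection{Counterexamples to the Printed Statement}

The examples below show that each of (a), (b) and (c) is needed, even when the
other two changes are made. The first two have coprime inputs with constant
coefficients, and refute the printed statement under either reading of the GCRD.

\begin{example}[An order can drop]
Let $f=\D+1$, $g=2\D-2$, $D=1$, $X=V$ and $\Omega\ge\sqrt2$. Then $f$ and $g$ are
orthogonal, with $\norm f^2=2$ and $\norm g^2=8$. For $\varepsilon\neq0$ the pair
$(\varepsilon g,g)$ has GCRD $\D-1$. It lies in $\calF_\Omega$ and has
$\Delta=2+8\varepsilon^2$.

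Any two operators of order one in $V_{1,0}$ with a common right divisor of order
one are proportional. Write them as $(\alpha u,\beta u)$ with $\norm u=1$ and
real $\alpha,\beta\ne0$, and put $c=\langle f,u\rangle$. Then
$\langle g,u\rangle^2=8-4c^2$, so
\[
\Delta(\alpha u,\beta u)\ \ge\ \bigl(2-c^2+(\alpha-c)^2\bigr)+4c^2
\ =\ 2+3c^2+(\alpha-c)^2\ >\ 2 .
\]
The infimum on $\calF_\Omega$ is $2$ and is not attained. Since $X=V$ is the
degree structure of $(f,g)$, this also refutes Corollary~3.4 of GHK as printed.
\end{example}

\begin{example}[The GCRD can jump]
Let $f=\D^2+2\D$, $g=f+1$, $D=1$ and $\Omega=2$, and let $X$ be given by
$a_0=b_0=0$. On $X$ we have
\[
\Delta(a,b)=1+\norm{f-a}^2+\norm{f-b}^2 .
\]
For $\varepsilon\ne0$ the pair $(f,f+\varepsilon\D)$ has GCRD $\D$. It lies in
$\calF_\Omega$ and has $\Delta=1+\varepsilon^2$. The only pair in $X$ with
$\Delta=1$ is $(f,f)$. Each normalized representative $pf$ of its GCRD has norm
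$\sqrt5\,\norm p>2$. So the infimum is not attained, although no order drops.
\end{example}

\begin{example}[The degree and the content of the divisor]
Let $D=1$ and $X=V$, and put $h_c=\D+c(t+1)$ and $w=h_{\sqrt2}$. The normalized
right divisors of $h_c$ of order one in $\RR[t][\D]$ are the operators $ph_c$
with $p$ monic. Expanding both sides gives
\[
\norm{ph_c}^2=\norm{(2t+1)p}^2-(2-c^2)\norm{(t+1)p}^2 .
\]
The polynomial $(2t+1)p$ has leading coefficient $2$ and is not a monomial, so
$\norm{pw}>2$ for every monic $p$. For the monic polynomial
$p_n=(t^n-(-\frac12)^n)/(t+\frac12)$ and $0<c\le\sqrt2$ we get
\[
\norm{p_nh_c}^2\le4+4^{1-n}-(2-c^2).
\]

Suppose first that the divisor may have any degree in $t$ and any content. Take
$f=g=w$ and $\Omega=2$. For each $0<c<\sqrt2$ the pair $(h_c,h_c)$ is feasible,
through the divisor $p_nh_c$ with $n$ large. The pair $(w,w)$ is not feasible, so
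the infimum $0$ is not attained.

Suppose instead that the divisor must be primitive. Take $f=g=(t-\frac12)w$ and
$\Omega^2=\frac92$, and note that $\norm f^2=\frac{17}4$ and $\norm w^2=5$. For
small $\varepsilon\ne0$ the operator $f+\varepsilon$ is primitive and normalized,
so $(f+\varepsilon,f+\varepsilon)$ is feasible. The only primitive normalized
right divisor of $f$ of order one is $w$, so $(f,f)$ is not feasible. Again the
infimum $0$ is not attained.
\end{example}

\subsection{Small Perturbations}

If the input is close enough to a pair with a common right divisor, then no bound
on the divisor is needed. Let $\calA$ be the set of all pairs in $X$ with a
common right divisor of order at least $D$, and put
$\tau=\norm{f_M}^2+\norm{g_N}^2$.

\begin{theorem}\label{thm:free}
If some pair in $\calA$ has $\Delta\le\tau$, then $\Delta$ attains a global
minimum on $\calA$.
\end{theorem}

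\begin{proof}
If the infimum equals $\tau$, the given pair attains it. Otherwise take a
minimizing sequence $(a^{(n)},b^{(n)})$ in $\calA$. It is bounded, so we may
assume that it converges to some $(a,b)\in X$, and then $\Delta(a,b)<\tau$. Hence
$a_M\ne0$ or $b_N\ne0$. By symmetry suppose that $a_M\ne0$, and discard the
finitely many terms with $\degD a^{(n)}<M$.

Let $h^{(n)}$ be $\operatorname{gcrd}(a^{(n)},b^{(n)})$ scaled to norm one. It
lies in $V_{M,e_0}$ by Lemma~\ref{lem:degree}. Along a subsequence, all $h^{(n)}$
have the same order $\ell\ge D$, and $h^{(n)}\to h$ with $\norm h=1$. By
Lemma~\ref{lem:limit}, $h$ is a right divisor of $b$, and $a=qh$ with
$\degD q\le M-\ell$. Since $\degD a=M$, we obtain $\degD h\ge\ell\ge D$. Thus
$(a,b)\in\calA$.
\end{proof}

\begin{corollary}\label{cor:printed}
If some pair in $\calA$ has $\Delta<\min\{\norm{f_M}^2,\norm{g_N}^2\}$, then for
all sufficiently large $\Omega$ the function $\Delta$ attains a global minimum on
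the printed set $\calF_\Omega$.
\end{corollary}

\begin{proof}
The minimizer $(a,b)$ from Theorem~\ref{thm:free} satisfies the same strict
inequality, so $a_M\ne0$ and $b_N\ne0$. It therefore lies in $\calF_\Omega$
whenever $\Omega\ge\norm{\operatorname{gcrd}(a,b)}$. Finally,
$\calF_\Omega\subseteq\calA$.
\end{proof}

\begin{example}
The constant $\tau$ in Theorem~\ref{thm:free} cannot be increased in general.
Take $f=2+\D$, $g=2-\D$, $D=1$ and $X=V$, so that $\tau=2$. This pair appears for
commutative polynomials in \citep[Section~9.2]{NofPol26}, and Example~3.5 of GHK
shows the same phenomenon. The pairs in $\calA$ are the real multiples
$(\alpha u,\beta u)$ of unit vectors $u=u_0+u_1\D$ with $u_1\ne0$. For fixed $u$
the least value of $\Delta$ is
\[
10-\langle f,u\rangle^2-\langle g,u\rangle^2=2+6u_1^2 .
\]
So the infimum equals $\tau$ and is not attained.
\end{example}

\section{Conclusion}

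Once the feasible set is corrected as in (a)--(c), the existence of a nearest
pair follows from two facts: the admissible divisors form a compact set, and
right divisibility by a non-zero operator is a rank condition. The printed
statement fails in general, but it holds for large $\Omega$ under the distance
condition of Corollary~\ref{cor:printed}. We have dealt only with existence, and
make no claim about the results of GHK on local uniqueness, conditioning or
Newton iteration.

\end{document}
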